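# Limits of Double Robustness in Conditional Feature Importance: Extrapolation, Continuity and Hölder Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Feature Importance (CFI) measures how much the loss of a fitted model grows when one feature is resampled. Reyero Lobo, Neuvial and Thirion showed that it vanishes on a null feature if the sampler is valid, or if the learner is *asymptotically relevant*, meaning that it ends up ignoring null features. We study how far this double robustness can be pushed, for the quadratic loss and bounded outputs. **No universally consistent learner is asymptotically relevant under every law.** For each one, there is a law under which the permutation importance of a null feature is nearly maximal along a subsequence. However, a simple learner has the property whenever the regression function is a continuous function of the features with positive Total Sobol Index.

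We then find the smallest null importance obtainable by post-processing an arbitrary model while preserving its excess risk, up to a constant factor and $O(\log n/n)$. Let the null regression function be $\beta$-Hölder on $[0,1]^d$, with $\beta\le1$ known and $d>2\beta$. For arbitrary designs and samplers, the **minimax rate** is $n^{-2\beta/d}$. If the other features have a density bounded above and below, and the sampler's relative error is at most a known $\delta\le1/2$, the rate is
$$\delta^2\min\Big\{\Big(\frac{\log n}{n^2\delta^2}\Big)^{\frac{2\beta}{2\beta+d}},\Big(\frac{\log n}{n^2}\Big)^{\frac{2\beta}{4\beta+d}}\Big\},$$
provided this is polynomially larger than $1/n$.

## 1 Introduction

Perturbation methods assess a feature by replacing it with a random value and recording the change in loss. Ideally, the replacement follows the conditional law of the feature given the others (Strobl et al., 2008; Chamma et al., 2023). That law is unknown, and a wrong sampler may query the model where it has seen no data.

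Reyero Lobo et al. (2025a, Theorem 3.5) proved that the learner can compensate. If its dependence on a null feature disappears pointwise, the importance of that feature tends to zero whatever the sampler. They call this *asymptotic relevance* (their Assumption 3.4) and support it with results on particular learners and with experiments. They also give rates for the null bias in Gaussian linear models (Lemmas 3.10 and 3.11).

Two questions remain. Can a model-agnostic learner be asymptotically relevant? And how small can the importance of a null feature be made without damaging prediction?

Our contributions, for the quadratic loss and outputs in $[0,1]$, are:

- an *impossibility theorem*. For every universally consistent learner, any null law with an input density can be slightly perturbed so that the learner extrapolates in every possible way along subsequences.
- a universally consistent learner that is asymptotically relevant whenever the regression function is a continuous function of the features with positive Total Sobol Index.
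- *matching upper and lower bounds* on the importance of one null feature under Hölder smoothness $\beta\le1$, $d>2\beta$. They cover arbitrary samplers and, for regular designs and rates polynomially above $1/n$, give the dependence on the sampler's error.

All proofs are given in the appendix.

## 2 Framework

### 2.1 Setting

We observe $n$ independent copies of $(X,y)\sim P$, with $X\in\mathbb R^p$ and $y\in[0,1]$. Write $X=(S,Z)$, where $S=X^j$ is the feature under study and $Z=X^{-j}\in\mathbb R^d$, $d=p-1\ge1$. Let $m(X)=\mathbb E[y\mid X]$. The law $P$ is *null* if $S\perp\!\!\!\perp y\mid Z$. In that case $m(X)=g(Z)$, where $g(Z)=\mathbb E[y\mid Z]$. Distances between inputs use the supremum norm.

A *model* is a measurable map $f:\mathbb R^p\to[0,1]$. A *sampler* is a Markov kernel $Q(ds\mid z)$, which we hold fixed. Draw $\widetilde S\sim Q(\cdot\mid Z)$ independently of $(S,y)$ given $Z$, and let $\widetilde P$ be the law of $\widetilde X=(\widetilde S,Z)$.

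**Definition 2.1 (Excess risk, importance, sensitivity).**
$$R(f)=\mathbb E(f(X)-m(X))^2,\qquad \Psi(f)=\mathbb E(f(\widetilde X)-y)^2-\mathbb E(f(X)-y)^2,$$
$$\Delta(f)=\mathbb E(f(\widetilde X)-f(X))^2.$$

For a fitted model, these expectations are conditional on the training data. The CFI statistic computed from $n_{\rm test}$ independent test points and draws has mean $\Psi(f)$ and variance at most $4\Delta(f)/n_{\rm test}$. Taking $Q$ to be the marginal law of $S$ gives Permutation Feature Importance (PFI).

The marginalized model $\bar f(z)=\int f(s,z)Q(ds\mid z)$ has $\Psi(\bar f)=\Delta(\bar f)=0$. The Cauchy–Schwarz and Jensen inequalities give
$$|\Psi(f)-\Delta(f)|\le2\sqrt{\Delta(f)R(f)},\qquad \mathbb E(f(X)-\bar f(Z))^2\le\Delta(f).\tag{1}$$
Under a null law,
$$\Psi(f)=\int(f-g)^2\,d\widetilde P-\int(f-g)^2\,dP_X.\tag{2}$$

A *learner* is a sequence $\widehat m_n$ of possibly randomized fitted models. It is *universally consistent* if $\mathbb ER(\widehat m_n)\to0$ for every $P$.

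**Definition 2.2 (Asymptotic relevance).** A learner is asymptotically relevant under $P$ if, for each null feature, each $(s,z)$ in the support of $X$ and each $s'\in\mathbb R$,
$$\widehat m_n(s,z)-\widehat m_n(s',z)\to0\quad\text{almost surely.}$$

By dominated convergence and (1), this implies $\mathbb E|\Psi(\widehat m_n)|\to0$ for every sampler. Truncating predictions to $[0,1]$ preserves both consistency and asymptotic relevance.

### 2.2 Related work

Hooker et al. (2021) showed experimentally that extrapolation distorts the permutation importances of forests and neural networks. Bénard et al. (2022) derived limits for forests when the input density is bounded above and below. Reyero Lobo et al. (2025b, Appendix E) give further evidence for asymptotic relevance and note that the convergence of PFI is unclear in general. Theorem 3.2 answers this negatively for all universally consistent learners at once.

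Its proof combines two known ideas. Shah and Peters (2020) hide dependence in the fine structure of $Z$, so that a null law imitates an alternative. Devroye (1982) builds a single law that defeats a rule at infinitely many sample sizes. Hardness of testing does not by itself rule out asymptotic relevance, which requires no decision about which features are null.

For constant $\delta$, the exponent in Section 4 is known from functional and treatment-effect estimation with an irregular propensity score (Robins et al., 2009; Gao and Han, 2020). We borrow from Robins et al. the use of one random perturbation in both the propensity and the regression. Close pairs and clusters of design points also appear in Shen et al. (2020). The exponent $4\beta/(4\beta+d)$ is that of signal detection (Ingster and Suslina, 2003), and the logarithm arises as in Brown and Low (1996). These works do not address the importance assigned by a predictor, and our upper bounds must handle a model with no smoothness or accuracy guarantee.

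## 3 Theoretical limits of asymptotic relevance

### 3.1 What consistency alone provides

For a null law, let $\widetilde P^\perp$ be the part of $\widetilde P$ that is singular with respect to $P_X$, and set
$$\Gamma(P,Q)=\int\max(g,1-g)^2\,d\widetilde P^\perp.$$
This is the importance assigned by a model that is exact on the data and as wrong as possible elsewhere.

**Proposition 3.1.** *If $P$ is null and $\mathbb ER(\widehat m_n)\to0$, then*
$$\mathbb E\Big|\Psi(\widehat m_n)-\int(\widehat m_n-g)^2\,d\widetilde P^\perp\Big|\to0.$$
*Hence every limit point of $\mathbb E\Psi(\widehat m_n)$ lies in $[0,\Gamma(P,Q)]$.*

So asymptotic relevance is not needed for convergence in mean when $\widetilde P\ll P_X$. The question is whether a well-designed learner can shrink this interval when $\Gamma>0$.

### 3.2 Impossibility

**Theorem 3.2 (Arbitrary extrapolation).** *Let $\widehat m_n$ be universally consistent, let $P_0$ be a null law under which $X$ has a Lebesgue density, and let $\epsilon\in(0,1)$. There is a null law $P$ with the following properties.*

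1. *It has the same $Z$-marginal as $P_0$, and the same conditional law given $Z=z$ outside a set of $z$ of probability at most $\epsilon$. The feature $S$ has a conditional density $q(s\mid z)$.*
2. *Let $N=\{q=0\}$. For every model $f$ there is a subsequence along which, for every sampler having a Lebesgue density,*
$$\mathbb E\int\big|\widehat m_n-(g\mathbf 1_{N^c}+f\mathbf 1_N)\big|\,d\widetilde P\to0.$$
3. *For every such sampler, the set of limit points of $\mathbb E\Psi(\widehat m_n)$ is exactly $[0,\Gamma(P,Q)]$.*

**Corollary 3.3 (Reversed ranking).** *For every universally consistent learner and every $\eta>0$, there is a law with two features such that $y\in\{0,1\}$ is a function of $Z$, $S$ is null and $Z$ is not. Along a subsequence, the expected PFI of $S$ exceeds $1-\eta$ while that of $Z$ is below $1/2+\eta$. In particular, the learner is not asymptotically relevant under this law.*

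Residual resampling is also affected, even with the exact conditional mean. Start from $Z$ uniform on $[0,1]$ and $y=\mathbf 1\{Z>1/2\}$. Let $S$ be uniform on $[-1,1]$ if $Z\le1/2$, and on $[-2,2]$ otherwise. Resampling the residual leaves the support with probability $1/8$, so the perturbed law has $\Gamma\ge1/8-2\epsilon$ for its own residual sampler.

### 3.3 Continuity

The law in Theorem 3.2 depends on the learner, and its function $g$ is irregular. We now show that some irregularity is needed. Let $\psi_j=\mathbb E(m(X)-\mathbb E[y\mid X^{-j}])^2$ be the Total Sobol Index of feature $j$, and let $J=\{j:\psi_j>0\}$.

**Definition 3.4 (Importance-weighted neighbors).** Use grids of side $n^{-1/(4p)}$ and put $k=\lceil\sqrt n\rceil$. Fit histogram regressions with and without feature $j$ on the first quarter of the sample. Let $\widehat\psi_j$ be the increase in mean loss on the second quarter when $j$ is omitted. Predict at $x$ from the second half:

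- if the grid cube of $x$ contains at least $k$ inputs, average their outputs;
- otherwise, average the outputs of the $k$ inputs nearest to $x$ for $\max_j|\widehat\psi_j|\,|x^j-x'^j|$, breaking ties by index.

Feature weighting for nearest neighbors is an old idea (Wettschereck et al., 1997). Here it avoids any thresholding of $\widehat\psi_j$, so no convergence rate is needed.

**Theorem 3.5.** *This learner is universally consistent. Suppose that $m(X)=g(X^J)$ almost surely. Then $\widehat m_n(x)\to g(x^J)$ almost surely whenever $x^J$ lies in the support of $X^J$ and is a continuity point of $g$. In particular, the learner is asymptotically relevant if $g$ is continuous.*

*If $g$ is continuous at almost every $X^J$, then for every sampler the importance $\Psi_j$ of feature $j$ satisfies $\mathbb E|\Psi_j(\widehat m_n)|\to0$ for $j\notin J$, and $\liminf\mathbb E\Psi_j(\widehat m_n)\ge\psi_j>0$ for $j\in J$.*

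The condition $m(X)=g(X^J)$ cannot simply be dropped. If $y=X^1=X^2$ is nonconstant, both features are null, and no consistent learner can ignore both.

## 4 Optimal rates of double robustness

A model that ignores $S$ has zero importance, so a rate is meaningful only under a constraint on prediction. We allow any post-processing that preserves the accuracy of a given model, whether or not $S$ is null.

Fix $0<\beta\le1$, $d>2\beta$ and $\kappa\ge1$, and put $\lambda_n=\log n/n$. A *Hölder null* is a null law with $|g(z)-g(z')|\le\|z-z'\|^\beta$. We consider two classes of pairs $(P,Q)$, neither of which restricts $m$:

- $\mathcal D_{\rm all}$ contains all pairs with $Z\in[0,1]^d$.
- $\mathcal D_\delta$, for $0<\delta\le1/2$, requires in addition that $Z$ have a density in $[1/\kappa,\kappa]$, and that $P(ds\mid z)$ have a density in $[1-\delta,1+\delta]$ with respect to $Q(ds\mid z)$.

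**Definition 4.1 (Safe repair).** A *repair* maps a model $f$, the sampler $Q$ and $n$ observations to a model $\widehat m$. It is *$A$-safe* on $\mathcal D$ if, for all $f$ and all $(P,Q)\in\mathcal D$,
$$\mathbb ER(\widehat m)\le A\,(R(f)+\lambda_n).$$
Let $\mathfrak M_n(\mathcal D)$ be the infimum, over $A$-safe repairs, of the supremum of $\mathbb E|\Psi(\widehat m)|$ over all $f$ and all Hölder nulls in $\mathcal D$.

Both $f$ and $Q$ may have been fitted on separate data. A repair may use $\beta,\kappa,\delta$ and may compute integrals of $f$. Set
$$\varepsilon_n(\delta)=\delta^2\min\Big\{\Big(\frac{\log n}{n^2\delta^2}\Big)^{\frac{2\beta}{2\beta+d}},\Big(\frac{\log n}{n^2}\Big)^{\frac{2\beta}{4\beta+d}}\Big\}.$$

**Theorem 4.2 (Minimax null importance).** *There is $A_0=A_0(d,\beta,\kappa)$ such that, for $A\ge A_0$, $\zeta>0$ and all large $n$:*

1. $\mathfrak M_n(\mathcal D_{\rm all})\asymp n^{-2\beta/d}$;
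2. $\mathfrak M_n(\mathcal D_\delta)\asymp\varepsilon_n(\delta)$ *for every $\delta\le1/2$ with $\varepsilon_n(\delta)\ge n^{\zeta-1}$.*

*The constants depend only on $d,\beta,\kappa,A,\zeta$. The repairs attaining these rates satisfy the same upper bounds for $\mathbb E\Delta(\widehat m)$.*

By the last statement, the rates are unchanged for the empirical CFI with $n_{\rm test}\ge n$.

On $\mathcal D_\delta$, identity (2) gives the product bound $|\Psi(f)|\le2\delta R(f)$. At the usual estimation rate this is $\delta\,n^{-2\beta/(2\beta+d)}$. The optimum is much smaller. Even when $\delta$ is constant, so that the sampler is inconsistent, it is the *square* of the estimation rate up to a logarithm. The second branch of $\varepsilon_n(\delta)$ matters only when $d>4\beta$.

### 4.1 Lower bounds

The lower bounds do not depend on an exotic choice of $f$. Up to a logarithm in the case of $\mathcal D_{\rm all}$, they apply to any learner that fits a linear model well.

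**Proposition 4.3.** *Let $Z$ be uniform on $[0,1]^d$, $S\in\{0,1\}$, and $Q$ a fair coin. Suppose that $\mathbb ER(\widehat m_n)\le A\lambda_n$ for all such laws with $m(X)=\theta_0+\theta_1S$. Then, for large $n$ and some $c=c(d,\beta,A,\zeta)>0$:*

1. *under some Hölder null, $\Psi(\widehat m_n)\ge c(n\log n)^{-2\beta/d}$ with probability at least $1/2$;*
2. *if $\varepsilon_n(\delta)\ge n^{\zeta-1}$, then under some Hölder null in $\mathcal D_\delta$, $\Psi(\widehat m_n)\ge c\,\varepsilon_n(\delta)$ with probability at least $1/2$. For this part, the risk bound is needed only on $\mathcal D_\delta$.*

### 4.2 Upper bounds

The first two repairs reduce the sensitivity. The third converts small sensitivity into small importance. Here $C$ depends only on $d,\beta,\kappa$.

**Lemma 4.4 (Clipping).** *There is a $C$-safe repair on $\mathcal D_{\rm all}$ such that, under every Hölder null, with probability at least $1-n^{-2}$,*
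$$\sup_{s,s'}|\widehat m(s,z)-\widehat m(s',z)|\le2\min_i\|z-Z_i\|^\beta\quad\text{for all }z.$$
*Moreover, $\mathbb E\Delta(\widehat m)\le Cn^{-2\beta/d}$ under these laws.*

**Lemma 4.5 (Close pairs).** *If $\varepsilon_n(\delta)\ge\lambda_n$, there is a $C$-safe repair on $\mathcal D_\delta$, with values in $\{f,\bar f\}$, such that $\mathbb E\Delta(\widehat m)\le C\varepsilon_n(\delta)$ under every Hölder null in $\mathcal D_\delta$.*

**Lemma 4.6.** *There is a repair with values in $\{f,\bar f\}$ such that, for every $(P,Q)$,*
$$\mathbb ER(\widehat m)\le9R(f)+4/n,\qquad\mathbb E|\Psi(\widehat m)|\le10\Delta(f)+C\lambda_n.$$

## 5 Conclusion

When the resampled law is absolutely continuous with respect to the input law, consistency already protects against a wrong sampler. Beyond that case, no universally consistent learner offers protection under every law, but continuity in the important features restores it. Under Hölder smoothness, Theorem 4.2 gives the best protection compatible with accurate prediction.

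The rates concern one feature at a time and use known $\beta$ and $\delta$. Adaptation, smoothness $\beta>1$ and other losses are left open.

## A Proofs on asymptotic relevance

### A.1 Proof of Proposition 3.1

Let $r$ be the density of $\widetilde P-\widetilde P^\perp$ with respect to $P_X$. For every $K>0$,
$$\int(\widehat m_n-g)^2r\,dP_X\le KR(\widehat m_n)+\int(r-K)_+\,dP_X.$$
Take expectations, let $n\to\infty$ and then $K\to\infty$, and apply (2). ∎

### A.2 Proof of Theorem 3.2

All laws below have the $Z$-marginal $P_Z$ of $P_0$. Let $G$ be the law of $(S,Z)$ when $S$ is standard Gaussian and independent of $Z$. By separability, there are models $f_k$ with values in $(0,1)$ such that every model is a limit point of $(f_k)$ in $L^1(G)$.

We construct null laws $P_k$, with conditional densities $q_k(s\mid z)$ and zero sets $N_k=\{q_k=0\}$, together with integers $1=n_0<n_1<\cdots$.

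**An alternative that the learner must fit.** Suppose $P_{k-1}$ and $n_{k-1}$ are given. Let $H_k$ be the law with $X\sim G$ and $y\mid X\sim\mathrm{Ber}(f_k(X))$. Set
$$\pi_k=\frac{\epsilon\,2^{-k}}{3n_{k-1}},\qquad P_k'=(1-\pi_k)P_{k-1}+\pi_kH_k.$$
For inputs in $N_{k-1}$, the measure $P'_k$ coincides with $\pi_kH_k$, so its regression function there is $f_k$. By consistency under $P'_k$, there is $n_k>n_{k-1}$ such that
$$T_k=\int_{N_{k-1}}|\widehat m_{n_k}-f_k|\,dG\in[0,1]$$
has expectation at most $2^{-k}$ under $P'_k$.

**A null law that imitates it.** Since $P_Z$ has no atoms, we can partition $\mathbb R^d$ into $M\ge2^kn_k^2$ cells of equal probability. Independently for each cell $c$, mark it with probability $\pi_k$ and draw $U_c$ uniformly on $[0,1]$.

For $z$ in an unmarked cell, keep the conditional law of $P_{k-1}$. For $z$ in a marked cell $c$, set
$$b(z)=\mathbf 1\{U_c\le H_k(y=1\mid z)\},\qquad y=b(z),\qquad S\sim H_k(\cdot\mid z,\,y=b(z)).$$
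Every realization is a null law, because $y$ is a function of $z$ on marked cells. It also has a conditional density for $S$.

Averaging the conditional law at $z$ over the mark and $U_c$ gives $P_k'(\cdot\mid z)$. The points $Z_1,\dots,Z_{n_k}$ fall in distinct cells except with probability at most $2^{-k}$. Given such points, the averaged law of the sample equals its conditional law under $P_k'$. Thus the average of $\mathbb ET_k$ over realizations is at most $2\cdot2^{-k}$.

The union $E_k$ of the marked cells has average probability $\pi_k$. By Markov's inequality, some realization $P_k$ satisfies both
$$\mathbb E_{P_k}T_k\le6\cdot2^{-k}\qquad\text{and}\qquad P_Z(E_k)\le3\pi_k.$$

**The limit.** Let $F_k=\bigcup_{l>k}E_l$, so that $P_Z(F_k)\le\epsilon2^{-k}/n_k$. For almost every $z$, the conditional laws are eventually constant in $k$. Their limits define a null law $P$ that agrees with $P_k$ for $z\notin F_k$. Taking $k=0$ proves part 1.

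The laws of $n_k$ observations under $P$ and $P_k$ differ by at most $2^{-k}$ in total variation. Also, $N$ and $N_{k-1}$ agree for $z\notin F_{k-1}$. Therefore
$$\mathbb E_P\int_N|\widehat m_{n_k}-f_k|\,dG\le9\cdot2^{-k}.$$
On $N^c$ we have $G\ll P_X$, so consistency under $P$ gives $\mathbb E_P\int_{N^c}|\widehat m_n-g|\,dG\to0$.

Choosing a subsequence along which $f_k\to f$ proves part 2 with $G$ in place of $\widetilde P$. If the sampler has a density, then $\widetilde P\ll G$. The integrands are bounded, so the convergence carries over.

For such a sampler, $\widetilde P^\perp$ is the restriction of $\widetilde P$ to $N$. Apply part 2 with $f=(1-t)g+t\mathbf 1\{g<1/2\}$, $t\in[0,1]$. By Proposition 3.1, $t^2\Gamma(P,Q)$ is a limit point, and there are no limit points outside $[0,\Gamma(P,Q)]$. ∎

### A.3 Proof of Corollary 3.3

Under $P_0$, let $Z$ and $U$ be independent and uniform on $[0,1]$. Put $S=Z+tU$ for a small $t>0$, and $y=\mathbf 1\{Z>1/2\}$. Apply Theorem 3.2. By construction, $y=g(Z)\in\{0,1\}$ under $P$.

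The Bayes risk of predicting $y$ from $S$ is positive under $P_0$ and changes by at most $\epsilon$. Hence $Z$ is not null when $\epsilon$ is small.

Permuting either feature gives the input law $P_S\otimes P_Z$, under which $N^c$ has probability at most $t+\epsilon$. Take $f=1-g$ in part 2. The limiting PFI of $S$ is at least $1-t-\epsilon$. With $Z'$ an independent copy of $Z$, the limiting PFI of $Z$ is at most
$$\mathbb P(g(Z')=g(Z))+t+\epsilon\le\tfrac12+2\epsilon^2+t+\epsilon.\qquad∎$$

### A.4 Proof of Theorem 3.5

We use the following result (Györfi et al., 2002, Theorem 23.1). For bounded outputs and any input law on $\mathbb R^p$, the excess risk of histogram regression tends to zero almost surely if the side $b_n$ satisfies $b_n\to0$ and $nb_n^p\to\infty$. With Hoeffding's inequality and the Borel–Cantelli lemma, it gives $\widehat\psi_j\to\psi_j$ almost surely.

**Consistency.** A bounded set meets $O(n^{1/4})$ cubes. Those of probability below $8k/n$ have total probability $O(n^{-1/4})$. By Chebyshev's inequality, each of the others contains at least $k$ inputs with probability $1-O(1/k)$. Thus $\widehat m_n(X)$ equals the histogram prediction with probability tending to one, which proves consistency.

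**Pointwise convergence.** Fix $x$ as in the statement and $t>0$. For some $T$, the event
$$\{\|X^J-x^J\|\le t,\ \|X-x\|\le T\}$$
has positive probability. Almost surely, it contains at least $k$ inputs of the second half for all large $n$. Their weighted distance to $x$ is at most $\max(t,T\max_{j\notin J}|\widehat\psi_j|)$. Since $t$ is arbitrary, the weighted distance to the $k$-th neighbor tends to zero.

The weights in $J$ have positive limits. Therefore, in both branches of Definition 3.4, the selected inputs satisfy $\max_i\|X_i^J-x^J\|\to0$, and the average of $g(X_i^J)$ tends to $g(x^J)$. The selection does not use the outputs of the second half. Hence the average noise exceeds $t$ in absolute value with probability at most $2e^{-2kt^2}$, which is summable.

**Importance.** For $j\notin J$ we have $\widetilde X^J=X^J$, so dominated convergence gives $\mathbb E\Delta(\widehat m_n)\to0$, and (1) applies. For any $j$, $\mathbb E[y\mid\widetilde X]=\mathbb E[y\mid X^{-j}]$, whence $\Psi_j(f)\ge\psi_j-R(f)$. ∎

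## B Proof of Proposition 4.3

In this section, $C$, $c$ and $\gamma$ are positive constants depending only on $d$.

**Two families of laws.** Let $b\in(0,1)$, $\pi\in(0,1]$ and $\rho=b^\beta/4$. Let $\Xi$ be a Poisson process on $\mathbb R^d$ of intensity $\pi(2b)^{-d}$, and put
$$W(z)=\big(1-\operatorname{dist}(z,\Xi)/b\big)_+,\qquad g=\tfrac12+\rho W.$$
The function $g$ satisfies the Hölder condition. The field $W$ is stationary, and its restrictions to sets more than $2b$ apart are independent. For $0\le t<1$, we have $\mathbb P(W(z)>t)=1-e^{-\pi(1-t)^d}$. Thus $\mathbb EW\le\pi$ and
$$\operatorname{Var}W\ge\tfrac14\mathbb P(W=0)\,\mathbb P(W>1/2)\ge c\pi.$$

We choose $q(z)=P(S=1\mid Z=z)$ as follows:

- for part 1, $q=\pi/4+W/2$, and we set $\delta=1$;
- for part 2, $q=(1+\delta W)/2$, and we set $\pi=1$.

Let $G=\widetilde P$, the uniform law on $\{0,1\}\times[0,1]^d$. In both designs,
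$$|dP_X/dG-1|\le\delta,\qquad dP_X/dG\ge\pi/2.\tag{3}$$

Let $\mu_s=\mathbb E[W(z)\mid S=s,Z=z]$, where $\Xi$ is random. This does not depend on $z$. With $\bar q=\mathbb Eq$, both designs satisfy
$$\mu_1-\mu_0=\frac{\operatorname{Cov}(W,q)}{\bar q(1-\bar q)}\in[\gamma\delta,\delta].\tag{4}$$
Define the nonrandom linear model $f_0(s)=1/2+\rho\mu_s$. Let $P_\Xi$ have $y\mid X\sim\mathrm{Ber}(g(Z))$. Let $P'_\Xi$ have the same input law and $y\mid X\sim\mathrm{Ber}(f_0(S))$. Write $\mathbf P$ and $\mathbf P'$ for the laws of the $n$ observations, averaged over $\Xi$.

**The mixtures are close.** Condition on $Z_1,\dots,Z_n$, and join two points when their distance is at most $2b$. Under both mixtures, different connected components are independent. A singleton has the same law under both, by the choice of $f_0$.

Consider a component of size $k\ge2$, and write $W_i=W(Z_i)$. Its feature vector $\mathbf s\in\{0,1\}^k$ has the same law under both mixtures. The likelihood ratio of its outputs is
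$$L=\mathbb E\Big[\prod_{i=1}^k(1+t_i)\,\Big|\,\mathbf s\Big],\qquad t_i=a_i\rho(W_i-\mu_{s_i}).$$
Here $a_i=1/f_0(s_i)$ if $y_i=1$, and $a_i=-1/(1-f_0(s_i))$ otherwise. Thus $|a_i|\le4$ and $|t_i|\le4\rho\le1$.

*In the first design*, use $|\prod_i(1+t_i)-1|\le2^k\sum_i|t_i|$. This gives $|L-1|\le C^k\rho$ for all $\mathbf s$, and $\mathbf s\ne0$ has probability at most $k\pi$. The event $\mathbf s=0$ has probability at least $4^{-k}$, so $\mathbb E[W_i\mid\mathbf s=0]\le4^k\pi$. Likewise $\mu_0\le4\pi$. Hence $|L-1|\le C^k\pi\rho$ when $\mathbf s=0$.

*In the second design*, the conditional law of $\Xi$ given $\mathbf s$ has density proportional to $\prod_i(1\pm\delta W_i)$ with respect to its original law. This density is within $C^k\delta$ of one. Both $\mathbb E[W_i\mid\mathbf s]$ and $\mu_{s_i}$ are therefore within $C^k\delta$ of $\mathbb EW$. Separating the linear terms of the product from the others gives $|L-1|\le C^k(\delta\rho+\rho^2)$.

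The component's chi-square divergence, and hence its Kullback–Leibler divergence, is thus at most $C^kv$. Here $v=\pi\rho^2$ in the first design and $v=\rho^2(\delta^2+\rho^2)$ in the second.

Counting spanning trees, the expected number of components of size $k$ is at most
$$\binom nk k^{k-2}(4b)^{d(k-1)}\le e^kn\big(n(4b)^d\big)^{k-1}.$$
If $nb^d$ is below a small constant, summing over $k\ge2$ yields
$$\mathrm{KL}(\mathbf P\,\|\,\mathbf P')\le Cn^2b^dv.\tag{5}$$

**The learner fits $f_0$ under the null.** Put $\eta=\gamma^2/48$ and $B=\{\|\widehat m_n-f_0\|_{L^2(G)}>\eta\delta\rho\}$. The risk assumption, (3) and Markov's inequality give the first bound below. Data processing gives the second.
$$\mathbf P'(B)\le\frac{2A\lambda_n}{\pi\eta^2\delta^2\rho^2},\qquad \mathbf P(B)\log\frac1{\mathbf P'(B)}\le\mathrm{KL}(\mathbf P\,\|\,\mathbf P')+\log2.$$

For part 1, take $b^d=c_0/(n\log n)$ and $\pi=K\lambda_n/\rho^2$, with $K=2e^8A/\eta^2$. Since $d>2\beta$, we have $\pi\le1$ for large $n$. Then $\mathbf P'(B)\le e^{-8}$, and (5) is at most $Cc_0K\le1$ for small $c_0$.

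For part 2, define $h$ by $\varepsilon_n(\delta)=\delta^2h^{2\beta}$. The formula for $\varepsilon_n(\delta)$ is equivalent to
$$\tau:=\frac{\log n}{n^2h^d}=h^{2\beta}\max(\delta^2,h^{2\beta}).\tag{6}$$
In particular, $nh^d=\lambda_n/\tau\le1$ whenever $\varepsilon_n(\delta)\ge\lambda_n$. Take $b=c_0h$. Then (5) is at most $Cc_0^d\log n$, while $\mathbf P'(B)\le n^{-\zeta/2}$ for large $n$.

In both cases, a small enough $c_0$ gives $\mathbf P(B)\le1/4$ for large $n$.

**The resulting importance.** Under $P_\Xi$, identity (2) gives $\Psi(f_0)=\rho^2\int\varphi(z)\,dz$, where
$$\varphi=(\tfrac12-q)\big[(\mu_1-W)^2-(\mu_0-W)^2\big],\qquad|\varphi|\le\delta^2.$$
The coin $\widetilde S$ is independent of $W$, whereas $\mu_S$ is the conditional mean of $W$ given $S$. Therefore
$$\mathbb E\varphi=\mathbb E(\mu_{\widetilde S}-W)^2-\mathbb E(\mu_S-W)^2\ge\operatorname{Var}(\mu_{\widetilde S})\ge\gamma^2\delta^2/4.$$
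By finite-range dependence, $\int\varphi$ has variance at most $(4b)^d\delta^4$. Hence $\Psi(f_0)\ge\gamma^2\delta^2\rho^2/8$ with probability tending to one.

Outside $B$, relations (2) and (3) and the bound $|f_0-g|\le\rho$ give
$$|\Psi(\widehat m_n)-\Psi(f_0)|\le\delta\int\big(2\rho|\widehat m_n-f_0|+|\widehat m_n-f_0|^2\big)\,dG\le3\eta\delta^2\rho^2.$$
So $\Psi(\widehat m_n)\ge\gamma^2\delta^2\rho^2/16$ with probability at least $1/2$, jointly over $\Xi$ and the data. Some realization of $\Xi$ has the same property. Substituting $\rho=b^\beta/4$ proves both parts. ∎

## C Proofs of the upper bounds

We use Bernstein's inequality in the following form. A sum of independent variables, each bounded by $B$ in absolute value and with total variance at most $v$, is within $\sqrt{2v\log n}+\frac43B\log n$ of its mean with probability at least $1-2/n$.

### C.1 Proof of Lemma 4.4

Norms of vectors indexed by observations are Euclidean. The function $D(z,z')=\|z-z'\|^\beta$ is a metric.

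**The repair.** Let $F=(f(X_i))_{i\le n}$ and $Y=(y_i)_{i\le n}$. Let $v$ be the projection of $F$ onto the closed convex set
$$\mathcal C=\{w\in\mathbb R^n:|w_i-w_k|\le D(Z_i,Z_k)\text{ for all }i,k\},$$
and put $u=F-v$. Truncation to $[0,1]$ preserves $\mathcal C$, so $v\in[0,1]^n$.

As in McShane (1934), the interval of values that extend $v$ to a point $z$ is
$$I(z)=\big[\max_i\{v_i-D(z,Z_i)\},\ \min_i\{v_i+D(z,Z_i)\}\big].$$
It is nonempty by the triangle inequality, and its length is at most $2\min_iD(z,Z_i)$. Let $f^\flat(s,z)\in[0,1]$ be the point of $I(z)$ nearest to $f(s,z)$. Return $f$ if $\langle u,Y-v\rangle>\|u\|\sqrt{\log n}$, and $f^\flat$ otherwise.

**Under a Hölder null.** The vector $\mathbf g=(g(Z_i))$ lies in $\mathcal C$, so $\langle u,\mathbf g-v\rangle\le0$. By Hoeffding's inequality given the inputs, the first branch is taken with probability at most $n^{-2}$. This proves the uniform bound.

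For $0<r\le1$, partition $[0,1]^d$ into at most $(2/r)^d$ cubes of side at most $r$, with probabilities $p_c$. Then
$$\mathbb P\big(\min_i\|Z-Z_i\|>r\big)\le\sum_cp_c(1-p_c)^n\le\min\{1,(2/r)^d/n\}.$$
Integrating against $2\beta r^{2\beta-1}dr$ and using $d>2\beta$ gives the bound on $\mathbb E\Delta(\widehat m)$.

**A stability inequality.** Now let $P$ be arbitrary. Add an independent input $X_{n+1}$, and define $F^+,\mathcal C^+,v^+,u^+$ from all $n+1$ inputs. Put $t=|f-f^\flat|(X_{n+1})\le1$ and $w=(v,f^\flat(X_{n+1}))\in\mathcal C^+$. We claim that
$$\|u^+\|^2\le\|u\|^2+1,\qquad t\le2|u^+_{n+1}|.\tag{7}$$
The first inequality follows by comparing $v^+$ with $w$.

For the second, suppose by symmetry that $F^+_{n+1}=w_{n+1}+t$ with $t>0$. Then $w_{n+1}=v_i+D(Z_{n+1},Z_i)$ for some $i\le n$. Let $\theta=v^+-w$. The projection inequalities for $v^+$ and for $v$ give, in turn,
$$\|\theta\|^2\le\langle F^+-w,\theta\rangle=\langle u,v^+_{1:n}-v\rangle+t\theta_{n+1}\le t\theta_{n+1}.$$
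Thus $\theta_{n+1}\ge0$. The constraint linking $i$ and $n+1$ forces $\theta_i\ge\theta_{n+1}$, so $2\theta_{n+1}^2\le t\theta_{n+1}$. Hence $u^+_{n+1}=t-\theta_{n+1}\ge t/2$.

**Safety.** Let $e=((f-m)(X_i))_{i\le n+1}$ and $\xi=(y_i-m(X_i))_{i\le n}$. We have
$$\langle u,Y-v\rangle\ge\|u\|^2-\|u\|\|e\|+\langle u,\xi\rangle.$$
If $\|u\|>\|e\|+2\sqrt{\log n}$, the clipping branch has probability at most $n^{-2}$ given all the inputs. Otherwise, (7) gives
$$\|u^+\|^2\le B:=2\|e\|^2+8\log n+1.$$
The event $\{\|u^+\|^2\le B\}$ is symmetric in the $n+1$ inputs. By (7) and exchangeability,
$$\mathbb E(\widehat m-f)^2(X_{n+1})\le n^{-2}+4\mathbb E\big[(u^+_{n+1})^2\mathbf 1\{\|u^+\|^2\le B\}\big]\le n^{-2}+\frac{4\,\mathbb EB}{n+1}.$$
The right side is at most $8R(f)+C\lambda_n$. Therefore $\mathbb ER(\widehat m)\le18R(f)+C\lambda_n$. ∎

### C.2 Proof of Lemma 4.5

Constants depend only on $d$ and $\kappa$. Write $\varepsilon=\varepsilon_n(\delta)=\delta^2h^{2\beta}$, and recall from (6) the quantity $\tau$ and the bound $nh^d\le1$.

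Partition $[0,1]^d$ into cubes of side $1/\lceil1/h\rceil$. The cell of an input is the cube containing its $z$-coordinate. Let $G(ds,dz)=Q(ds\mid z)\,dz$, which is comparable to $P_X$ up to constants. Put
$$u=f-\bar f,\qquad e=f-m,\qquad R=R(f),$$
$$\sigma^2=\int u^2\,dG,\qquad\alpha^2=\sum_c\int_c(f-f_c)^2\,dG,$$
where $f_c$ is the $G$-mean of $f$ on cell $c$. The numbers $\sigma\le\alpha$ are known, and $\Delta(f)\le C\sigma^2$.

We will choose a large constant $K_1$ and then a larger constant $K$. If $\sigma^2\le K\varepsilon$, return $f$. From now on, assume $\sigma^2>K\varepsilon$.

**Reduction to a test.** We construct a statistic $V$ and a known scale $a\ge\sigma$ such that, for a constant $c_1>0$:

- (a) $|V-\mathbb EV|\le c_1a^2/4$ with probability at least $1-4/n$;
- (b) $|\mathbb EV|\le C(a\sqrt R+R)$;
- (c) $\mathbb EV\ge c_1a^2$ under every Hölder null.

Return $\bar f$ if $V>c_1a^2/2$, and $f$ otherwise. By (a) and (c), $\mathbb E\Delta(\widehat m)\le4/n$ under a Hölder null.

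For safety, let $c_2$ be a small constant. If $R\le c_2\sigma^2$, then (a) and (b) show that $f$ is returned with probability at least $1-4/n$. If $R>c_2\sigma^2$, then (1) gives $R(\bar f)\le2R+2\Delta(f)\le CR$.

**Pairs.** For sums over pairs, use a Poisson number of observations with mean $n/2$, so that the cells are independent. We analyze these sums with an unlimited supply of observations. If the Poisson number exceeds $n$, the repair returns $f$. This has probability at most $2/n$ and affects only the constants.

Write $\sum^*$ for the sum over cells containing exactly two observations $(X,y),(X',y')$, divided by $n^2h^d$. The expectation of $\sum^*\phi(X,X')$, for symmetric $\phi$, is $\int\phi\,d\Lambda$, where
$$\Lambda=\frac1{8h^d}\sum_c\exp(-nP_Z(c)/2)\;P_X|_c\otimes P_X|_c.$$
Since $nh^d\le1$, both marginals of $\Lambda$ are comparable to $P_X$. Let $\nabla$ denote the difference between the two observations. The function $u$ has $G$-mean zero in each cell, so
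$$\|\nabla f\|_\Lambda\asymp\alpha,\qquad\|\nabla u\|_\Lambda\asymp\sigma,\qquad\|\nabla e\|_\Lambda\le C\sqrt R.$$
For $v\in\{f,u\}$, define $V(v)=\sum^*\nabla v\,\nabla(f-y)$. Its mean is $\langle\nabla v,\nabla e\rangle_\Lambda$. Bernstein's inequality bounds its deviation by $C(\|\nabla v\|_\Lambda\sqrt\tau+\tau)$.

**Case 1: $\alpha^2>K_1h^{2\beta}$.** Take $V=V(f)$ and $a=\alpha$. Property (b) follows from Cauchy–Schwarz. Under a Hölder null, $|\nabla g|\le h^\beta$, so $\mathbb EV\ge c\alpha^2-C\alpha h^\beta$. Also $\tau\le h^{2\beta}\le a^2/K_1$. Thus (a) and (c) hold for large $K_1$.

**Preparation for the other cases.** Suppose that $\alpha^2\le K_1h^{2\beta}$, and take $a=\sigma$. Let $u_0(z)=\mathbb E[u(X)\mid Z=z]$. As $\int u\,dQ(\cdot\mid z)=0$, the definition of $\mathcal D_\delta$ gives
$$\|u_0\|_{L^2(P)}\le C\delta\sigma.\tag{8}$$
Under a Hölder null, $e=u+w$, where $w=\bar f-g$ depends only on $z$. Moreover,
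$$\|\nabla e\|_\Lambda^2+\|\nabla w\|_\Lambda^2\le CK_1h^{2\beta},\qquad\|w\|^2_{L^2(P)}\le2R+CK_1h^{2\beta}.\tag{9}$$

**Case 2: $\delta\ge h^\beta$.** Take $V=V(u)$, which satisfies (b). Here $\tau=\varepsilon\le\sigma^2/K$, which gives (a) for large $K$. Under a Hölder null, conditioning on $(Z,Z')$ and applying (8) and (9) yields
$$\mathbb EV=\|\nabla u\|_\Lambda^2+\langle\nabla u_0,\nabla w\rangle_\Lambda\ge c\sigma^2-C\sigma\sqrt{K_1\varepsilon}.$$
This gives (c) for large $K$.

**Case 3: $\delta<h^\beta$.** Now $\tau=h^{4\beta}$. Define
$$V_1=\frac1n\sum_{i=1}^nu(X_i)(f(X_i)-y_i),\qquad V_2={\textstyle\sum^*}(f(X)-y)(f(X')-y').$$
We have $|\mathbb EV_1|\le C\sigma\sqrt R$ and $|\mathbb EV_2|\le CR$. Bernstein's inequality bounds their deviations by $C(\sigma\sqrt{\lambda_n}+\lambda_n)$ and $Ch^{2\beta}$ respectively.

Under a Hölder null, (8), (9) and Young's inequality give
$$\mathbb EV_1=\|u\|_{L^2(P)}^2+\langle u_0,w\rangle_{L^2(P)}\ge c\sigma^2-C_3\delta^2R-CK_1\varepsilon,$$
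$$\mathbb EV_2=\tfrac12\int\big(e(x)^2+e(x')^2\big)\,d\Lambda-\tfrac12\|\nabla e\|_\Lambda^2\ge c_3R-CK_1h^{2\beta}.$$
The constants $C_3,c_3$ do not depend on $K_1$ or $K$. Take $V=V_1+(C_3/c_3)\delta^2V_2$, so that the terms in $R$ cancel. Since $\lambda_n\le\varepsilon\le\sigma^2/K$, properties (a)–(c) hold for large $K$. ∎

### C.3 Proof of Lemma 4.6

Write $\Psi,\Delta,R$ for their values at $f$. Draw one $\widetilde X_i$ per observation, and let $\widehat\Psi$ and $\widehat\Delta$ be the empirical versions of $\Psi$ and $\Delta$. Their summands are bounded by one and have variances at most $4\Delta$ and $\Delta$ respectively.

Put $B=\Delta+5\lambda_n$ and $\widehat B=\widehat\Delta+5\lambda_n$. By Bernstein's inequality, with probability at least $1-4/n$,
$$|\widehat\Psi-\Psi|\le B,\qquad B/2\le\widehat B\le3B/2.$$
Return $\bar f$ if $|\widehat\Psi|\ge6\widehat B$, and $f$ otherwise.

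On the event above, the second branch implies $|\Psi|\le10B$. The first branch implies $|\Psi|\ge2B\ge2\Delta$. Then (1) gives $\Delta\le4R$, and hence $R(\bar f)\le9R$, while $\Psi(\bar f)=0$. Off the event, both $R(\widehat m)$ and $|\Psi(\widehat m)|$ are at most one. ∎

## D Proof of Theorem 4.2

**Upper bounds.** Apply Lemma 4.4 or Lemma 4.5 on half of the sample. Then apply Lemma 4.6 to the result, using the other half. The composition is safe, and the second step does not increase $\Delta$. Halving $n$ changes the rates by constant factors, and $\lambda_n$ is smaller than both rates for large $n$.

**Lower bound on $\mathcal D_\delta$.** Give a safe repair the model $f_0$ of Appendix B. Under every $P'_\Xi$ we have $R(f_0)=0$, so the repair has risk at most $A\lambda_n$. This is the only property of the learner used in that appendix. Hence $\mathbb E|\Psi(\widehat m)|\ge c\,\varepsilon_n(\delta)/2$ under some Hölder null in $\mathcal D_\delta$.

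**Lower bound on $\mathcal D_{\rm all}$.** Fix any sampler, and let $Z$ be uniform. Divide $[0,1]^d$ into $k^d$ equal cubes, with $k=\lceil(2n)^{1/d}\rceil$. Give each cube $c$ an independent random sign $\omega_c$. For $z\in c$, put
$$\phi(z)=\tfrac12\operatorname{dist}(z,\partial c)^\beta,\qquad g(z)=\tfrac12+\omega_c\phi(z).$$
Given $Z=z\in c$, draw $y\sim\mathrm{Ber}(g(z))$ and, independently, $S$ uniformly on $[\omega_c-\frac12,\omega_c+\frac12]$. Every choice of signs gives a Hölder null.

The single model $f(s,z)=\frac12+\operatorname{sign}(s)\phi(z)$ has $R(f)=0$ under all these laws. A safe repair of $f$ therefore has risk at most $A\lambda_n$.

Given a test point $Z$, its cube contains no observation with probability at least $1/2$. In that case its sign is independent of the data and of $\widetilde X$. Averaging (2) over the signs gives
$$\mathbb E\Psi(\widehat m)\ge\tfrac12\mathbb E\phi(Z)^2-A\lambda_n\ge c\,n^{-2\beta/d}$$
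for large $n$, because $d>2\beta$. Some choice of signs satisfies the same bound. ∎
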